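\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vD}{\boldsymbol{D}}
\newcommand{\vH}{\boldsymbol{H}}
\newcommand{\vI}{\boldsymbol{I}}
\newcommand{\vK}{\boldsymbol{K}}
\newcommand{\vQ}{\boldsymbol{Q}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Identifying Markov chain choice models by matrix inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short proof of a theorem of Gupta and Hsu: for any
  $2 \le r \le n-1$, a Markov chain choice model on $n$ products can be
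  efficiently recovered from its choice probabilities on assortments of sizes
  $r$ and $r+1$. We arrange the data in square matrices of hitting
  probabilities. Conditioning on one step of the chain shows that each matrix
  is invertible, and that the transition probabilities are, up to sign, ratios
  of entries of the inverse. No rank estimates or facts about M-matrices are
  needed. For every $r$, the resulting algorithm reads $O(n^2)$ choice
  probabilities and performs $O(n^3)$ arithmetic operations.
\end{abstract}

\section{Introduction}

A seller deciding which products to offer needs to know what customers will buy
when their favorite is missing. The Markov chain choice model (MCCM) of
\citet{blanchet2016} answers this question with a random walk: the customer
moves from product to product until she finds one on offer or gives up. The
model includes the multinomial logit model, and it admits efficient exact or
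approximate assortment optimization \citep{blanchet2016,desir2020}.

The seller sees only where the walk ends, so it is not obvious that sales data
determine the model. With $n$ products, \citet{blanchet2016} recover the
parameters from assortments of sizes $n-1$ and $n$. \citet{gupta2017} show that
sizes $r$ and $r+1$ suffice for any $r \in \{2,\dotsc,n-1\}$. They write a
linear system for each row of the transition matrix and bound its rank by
induction, adding one assortment at a time and controlling intersections of
subspaces with the theory of irreducible M-matrices. Later work uses linear
systems for online learning of the model \citep{li2025} and fits it by
expectation-maximization \citep{simsek2018,akcay2026}. The rank argument of
Gupta and Hsu is the simplest earlier proof of their theorem that we know of.

In this note, we replace that argument by an explicit formula. We keep two ideas
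of Gupta and Hsu: computing conditional choice probabilities from pairs of
nested assortments, and using assortments that share $r-1$ products. We combine
them with a classical fact about absorbing chains, namely that the matrix of
hitting probabilities is the fundamental matrix with its columns rescaled
\citep[Chapter~III]{kemeny1976}. Our contribution is the observation that the
data contain such a matrix in full, and that the absence of self-loops
determines the unknown scale factors. Everything we use is proved below.

\section{Model and notation}
\label{sec:model}

We follow the notation of \citet{gupta2017}. The products are
$\cN := \{1,\dotsc,n\}$, the state $0$ stands for ``no purchase'', and
$S_+ := S \cup \{0\}$ for $S \subseteq \cN$. An MCCM is given by a Markov chain
$X_1,X_2,\dotsc$ on $\cN_+$ with initial distribution $\vlambda = (\lambda_i)$
and transition matrix $\vrho = (\rho_{i,j})$, where
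\begin{enumerate}
  \item $\rho_{0,0} = 1$;
  \item $\rho_{i,i} = 0$ for every $i \in \cN$;
  \item the matrix $(\rho_{i,j})_{i,j \in \cN}$ is irreducible.
\end{enumerate}
We say that a sequence of states \emph{reaches $j$ before $B$} if some term
equals $j$ and no earlier term lies in the set $B$. For an assortment
$S \subseteq \cN$ and $j \in S_+$, the choice probability is
\[
  \pi(j,S) \ := \
  \Pr\bigl( \text{$X_1,X_2,\dotsc$ reaches $j$ before $S_+ \setminus \{j\}$} \bigr) .
\]

Given the assortment size $r$, we assume that
\begin{equation}
  \pi(i,T) > 0
  \qquad \text{whenever $i \in T \subseteq \cN$ and $|T| = r+1$.}
  \label{eq:positive}
\end{equation}
Since $\pi(i,T) \ge \lambda_i$, this holds if every product is the first choice
with positive probability. Gupta and Hsu leave this assumption implicit: the
numbers in~\eqref{eq:positive} are exactly those by which their Algorithm~1
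divides, through their Lemma~1.

The assumption cannot simply be dropped, for any $r$. Take $\lambda_1 = 1$,
$\rho_{i,i+1} = 1$ for $1 \le i < n$, and
$(\rho_{n,1},\rho_{n,0}) = (\theta,1-\theta)$ with $0 < \theta \le 1$.
Properties 1--3 hold, but the customer buys the lowest-numbered product of every
non-empty assortment, whatever the value of $\theta$.

\section{Main result}

We prove the following theorem.

\begin{theorem}[\citealp{gupta2017}]
  \label{thm:main}
  Let $r \in \{2,\dotsc,n-1\}$. The parameters $\vlambda$ and $\vrho$ of an MCCM
  satisfying~\eqref{eq:positive} can be computed efficiently from its choice
  probabilities on the assortments of sizes $r$ and $r+1$.
\end{theorem}

Gupta and Hsu also show that $O(n^2)$ assortments are enough when $r \le n/2$.
After the proof, we obtain this bound for all $r$.

Our procedure, Algorithm~\ref{alg:main}, treats one \emph{block} at a time. A
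block is a set $U \subseteq \cN$ of $m := n-r+1$ products. Its complement
$C := \cN \setminus U$ has $r-1$ products, so adding one or two members of $U$
to $C$ gives an assortment of size $r$ or $r+1$. To the block we attach the
matrix $\vH = (H_{i,j})_{i,j \in U}$ of hitting probabilities
\[
  H_{i,j} \ := \
  \Pr\bigl( \text{the chain started at $i$ reaches $j$ before $C_+$} \bigr) .
\]

\begin{algorithm}[t]
  \renewcommand\algorithmicrequire{\textbf{input}}
  \caption{Parameter recovery by matrix inversion}
  \label{alg:main}
  \begin{algorithmic}[1]
    \REQUIRE Choice probabilities on assortments of sizes $r$ and $r+1$.
    \STATE Choose a family $\cU$ of blocks such that every two products lie in a
      common block.
    \FOR{$U \in \cU$}
      \STATE Let $C := \cN \setminus U$, form $\vH$ by
        Equation~\eqref{eq:H}, and compute $\vK := \vH^{-1}$.
      \STATE For distinct $i,j \in U$, set
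        \begin{equation}
          \rho_{i,j} \ = \ -\frac{K_{i,j}}{K_{i,i}} \,,
          \qquad
          \lambda_j \ = \ \sum_{k \in U} \pi(k, C \cup \{k\}) \, K_{k,j} \,.
          \label{eq:recover}
        \end{equation}
    \ENDFOR
    \STATE Fill in row $0$ and the diagonal of $\vrho$ by properties 1 and 2.
    \STATE Set $\lambda_0 = 1 - \sum_{j \in \cN} \lambda_j$, and
      $\rho_{i,0} = 1 - \sum_{j \in \cN} \rho_{i,j}$ for $i \in \cN$.
    \RETURN $\vlambda$ and $\vrho$.
  \end{algorithmic}
\end{algorithm}

The input determines $\vH$ through the next lemma, which is a special case of
Lemma~1 of \citet{gupta2017} and has the same proof.

\begin{lemma}
  \label{lem:H}
  For every block $U$ and distinct $i,j \in U$,
  \begin{equation}
    H_{j,j} \ = \ 1 \,,
    \qquad
    H_{i,j} \ = \
    \frac{\pi(j, C \cup \{j\}) - \pi(j, C \cup \{i,j\})}{\pi(i, C \cup \{i,j\})} \,.
    \label{eq:H}
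  \end{equation}
\end{lemma}

\begin{proof}
  The first equality holds by definition. A chain that reaches $j$ before $C_+$
  first enters $C_+ \cup \{i,j\}$ either at $j$ or at $i$. In the latter case it
  must go on from $i$ to reach $j$ before $C_+$. By the strong Markov property,
  \[
    \pi(j, C \cup \{j\})
    \ = \ \pi(j, C \cup \{i,j\}) + \pi(i, C \cup \{i,j\}) \, H_{i,j} \,,
  \]
  and~\eqref{eq:positive} lets us solve for $H_{i,j}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first verify Equation~\eqref{eq:recover} for one block, and then choose the
blocks.

\subsection{Parameters from a single block}

\begin{lemma}
  \label{lem:inverse}
  For every block $U$, the matrix $\vH$ is invertible, its inverse $\vK$ has
  non-zero diagonal entries, and the true parameters satisfy
  Equation~\eqref{eq:recover}.
\end{lemma}

\begin{proof}
  Let $\vQ := (\rho_{i,j})_{i,j \in U}$, fix $i,j \in U$, and start the chain at
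  $X_1 = i$. Conditioning on $X_2$ gives
  \[
    (\vQ\vH)_{i,j}
    \ = \ \sum_{k \in U} \rho_{i,k} H_{k,j}
    \ = \ \Pr\bigl( \text{$X_2,X_3,\dotsc$ reaches $j$ before $C_+$} \bigr) ,
  \]
  as the event fails when $X_2 \in C_+$. If $i \ne j$, this probability is
  $H_{i,j}$, because the omitted state $X_1$ is neither $j$ nor in $C_+$. If
  $i = j$, it is less than $1 = H_{i,i}$. Indeed, $C$ is non-empty since
  $r \ge 2$, so irreducibility gives a path of positive probability from $i$ to
  $C_+$, and a shortest such path does not return to $i$. Therefore
  \[
    \vD \ := \ (\vI - \vQ)\,\vH
  \]
  is a diagonal matrix with positive diagonal entries. It follows that $\vH$ is
  invertible and $\vI - \vQ = \vD\vK$. Since $\rho_{i,i} = 0$, row $i$ of this
  identity reads
  \[
    1 \ = \ D_{i,i} K_{i,i} \,,
    \qquad
    -\rho_{i,j} \ = \ D_{i,i} K_{i,j} \quad (j \ne i) \,.
  \]
  So $K_{i,i} \ne 0$, and dividing gives the formula for $\rho_{i,j}$.

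  Now draw $X_1$ from $\vlambda$. Conditioning on $X_1$ gives
  $\pi(k, C \cup \{k\}) = \sum_{i \in U} \lambda_i H_{i,k}$ for all $k \in U$.
  Multiplying this identity of row vectors by $\vK$ on the right gives the
  formula for $\lambda_j$.
\end{proof}

\subsection{Choice of blocks}

Since $r \le n-1$, we have $m \ge 2$, so every pair of products extends to a
block. Taking one block for each pair gives a valid family $\cU$. By
Lemmas~\ref{lem:H} and~\ref{lem:inverse}, Algorithm~\ref{alg:main} then finds
$\rho_{i,j}$ and $\lambda_j$ for all distinct $i,j \in \cN$, by inverting at
most $\binom{n}{2}$ matrices of order $m$. The other entries are correct by
properties 1 and 2, and because $\vlambda$ and the rows of $\vrho$ sum to one.
Theorem~\ref{thm:main} is proved. \hfill$\square$

\subsection{Total number of assortments and operations}

A smaller family $\cU$ gives the bounds announced in the abstract. Split $\cN$
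into groups of size at most $\lfloor m/2 \rfloor$. As
$\lfloor m/2 \rfloor \ge m/3$, at most $\lceil 3n/m \rceil \le 4n/m$ groups are
needed. Extend the union of each two groups to a block. Every two products lie
in one of these blocks, and there are at most $8n^2/m^2$ of them.

One block uses $m^2$ choice probabilities: $\pi(j, C \cup \{j\})$ for each
$j \in U$, and $\pi(j, C \cup \{i,j\})$ for each ordered pair of distinct
$i,j \in U$. It takes $O(m^3)$ arithmetic operations. For every $r$, the
algorithm therefore reads at most $8n^2$ choice probabilities, from at most that
many assortments, and performs $O(n^2 m) = O(n^3)$ operations.

\section{Discussion}

The proof is short because of the equations it selects. To find row $i$ of
$\vrho$, \citet{gupta2017} use all outcomes of the assortments $C \cup \{j\}$
with $j \ne i$, and must then count the independent equations among them. We
keep only the outcome $j$ of $C \cup \{j\}$, and we include $j = i$. This gives
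one square matrix for the whole block, and the first-step equations themselves
exhibit its inverse up to row scaling. Transitions into $C$ are left to other
blocks, and the ``no purchase'' option needs no separate case.

The hypothesis $r \ge 2$ served only to provide a path from each product to
$C_+$. If $\rho_{k,0} > 0$ for some $k \in \cN$, irreducibility provides such a
path even when $C$ is empty. For these models Theorem~\ref{thm:main} thus holds
with $r = 1$ as well, using the single block $U = \cN$. The algorithm then
inverts one matrix and reads $n^2$ choice probabilities from assortments of
sizes one and two. This equals the number $n + n(n-1)$ of free parameters.

Like the original theorem, our result concerns exact choice probabilities. With
estimated probabilities, the accuracy of Equation~\eqref{eq:recover} will depend
on the denominators in Equation~\eqref{eq:H} and on the conditioning of $\vH$.
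We have not studied which choices of $r$ and $\cU$ need the fewest samples.

\end{document}
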